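# Sharp Privacy Amplification in Log-Gaussian Cox Point Synthesizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-Gaussian Cox point synthesizer draws a latent field from its posterior and then simulates a Poisson pattern from that field. Existing privacy guarantees credit only the first step. This paper determines what the second step contributes. For every Gaussian prior and every dataset, we bound the Rényi privacy loss of the pattern by an explicit fraction of the worst-case loss of the field. If the intensity is multiplied by $m$, this fraction tends to $(\sqrt{1+m}-1)/(\sqrt{1+m}+1)$ as a single explicit parameter tends to zero. For the usual choice $m=1$ the limit is $(\sqrt2-1)^2$. We prove that the constant is optimal and that the gain can vanish when the parameter is large. We also show that the Poisson step is private on its own, when applied to the posterior mean intensity. The bounds do not depend on the sample size or the mesh, and they hold on linear networks.

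## 1. Introduction

Locations of crimes, illnesses and homes are valuable for research and dangerous to publish. Differential privacy (DP), introduced by Dwork (2006), limits what a release can reveal about any one record. Synthetic data are a convenient form of release because they can be analysed with ordinary tools.

For spatial point patterns, a standard generative model is the log-Gaussian Cox process (LGCP) of Møller et al. (1998). Quick et al. (2015) and Walder et al. (2020) used it for synthesis and assessed its disclosure risk. Kim and Lim (2025) defined Poisson and Cox point synthesizers and gave DP conditions under the $\alpha$-neighborhood, in which one point moves by at most $\alpha$. Their LGCP analysis assumes that the data follow the model. It bounds the privacy loss of the latent field and transfers that bound to the pattern by post-processing.

The privacy of a posterior draw has been studied extensively (Wang et al., 2015; Minami et al., 2016; Dimitrakakis et al., 2017; Geumlek et al., 2017), most recently for Gaussian process regression (Maciazek, 2026). For strongly log-concave posteriors the optimal bound is due to Gopi et al. (2022), and it applies to the latent field of an LGCP. The field, however, is never published. This raises a question: *how much more private are the synthetic points than the field that generated them?*

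Sampling noise is known to give privacy for smoothed histograms and count tables (Wasserman and Zhou, 2010; Jackson et al., 2024), and for models with explicit predictive laws (Quick, 2021; Menicucci et al., 2026). Pierquin et al. (2025, 2026) proved that hiding a private linear generator amplifies privacy; see also arXiv:2612.18601 on the role of the release size. These analyses do not cover the LGCP, whose posterior is not conjugate and may have arbitrarily many dependent coordinates.

Our main contribution is a nonasymptotic amplification bound for every LGCP synthesizer with a fixed Gaussian prior. When a parameter $\xi$, defined in Section 3, is small, the synthesizer has the Rényi guarantee of a Gaussian mechanism whose sensitivity is $\sqrt2-1$ times that of the field. Using the Poisson step alone, with the posterior mean intensity, gives the factor $1/2$. We show that both constants are optimal and that no uniform gain survives as $\xi\to\infty$. We then translate the bounds into conditions on covariance parameters, in the plane and on linear networks.

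## 2. Preliminaries

In this section, we fix the privacy notions and the point process model.

### 2.1. Differential privacy

Let $(S,d)$ be a compact planar domain or a linear network, with area or length measure $ds$. Two datasets $D,D'$ of $n$ points are *$\alpha$-neighboring* if they differ only in one pair of points $x\in D$, $x'\in D'$, and $d(x,x')\le\alpha$ (Fang and Chang, 2014; Kim and Lim, 2025).

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP under the $\alpha$-neighborhood if $P(\mathcal M(D)\in A)\le e^\epsilon P(\mathcal M(D')\in A)+\delta$ for all events $A$ and all $\alpha$-neighboring $D,D'$.

Taking $\alpha=\operatorname{diam}S$ gives ordinary DP. For $q>1$, the Rényi divergence is
$$\mathrm R_q(P\|Q)=\frac1{q-1}\log \mathrm E_Q\Big[\Big(\frac{dP}{dQ}\Big)^q\Big].$$
We write $\mathrm R_q(\mathcal M)$ for the supremum of $\mathrm R_q(\mathcal M(D)\|\mathcal M(D'))$ over $\alpha$-neighboring datasets. By Mironov (2017) and Balle et al. (2020), $k$ independent runs of $\mathcal M$ are jointly $(\epsilon,\delta)$-DP whenever
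$$\epsilon\ge k\,\mathrm R_q(\mathcal M)+\frac{\log(1/\delta)-\log q}{q-1}+\log\frac{q-1}{q}.\tag{1}$$

### 2.2. Spatial point process

We write $\mathrm{Poisson}(S,\lambda)$ for the Poisson process with intensity $\lambda$. An LGCP has the random intensity $\lambda=e^Y$, where
$$Y(s)=\lambda_0(s)+\varphi(s)^\top z,\qquad z\sim \mathbf N(0,I_N),\tag{2}$$
and $\lambda_0:S\to\mathbb R$ and $\varphi:S\to\mathbb R^N$ are bounded and measurable. A model with basis functions $\phi$ and coefficient covariance $\Sigma$ corresponds to $\varphi=\Sigma^{1/2}\phi$. The posterior given $D$ is
$$\pi_D(dz)\propto\exp\Big(-\tfrac12|z|^2-\int_S\lambda(s)\,ds+\sum_{x\in D}Y(x)\Big)dz.\tag{3}$$
The prior may depend on $n$ but not otherwise on $D$. We assume nothing about how $D$ was generated.

## 3. Methodology

In this section, we consider three releases: the latent field, a Poisson pattern from the posterior mean, and the Cox pattern. We then show that the bounds are sharp. The proofs are given in Appendices A–D.

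### 3.1. Differential privacy for the latent field

The prior enters our bounds through two numbers,
$$\sigma^2=\sup_{s\in S}\operatorname{Var}Y(s),\qquad \Delta^2=\sup_{d(x,x')\le\alpha}\operatorname{Var}\big(Y(x)-Y(x')\big).$$

Gopi et al. (2022, Theorem 4.1 and Corollary 4.3) proved the following. If $U,U'$ are 1-strongly convex and $U-U'$ is $\Delta$-Lipschitz, then the laws proportional to $e^{-U}$ and $e^{-U'}$ are at least as hard to distinguish as $\mathbf N(0,1)$ and $\mathbf N(\Delta,1)$. The potential in (3) is 1-strongly convex, and moving a point changes it by an affine function with gradient $\varphi(x')-\varphi(x)$. Their theorem therefore gives our benchmark.

**Proposition 3.1.** Releasing one draw from $\pi_D$ has $\mathrm R_q\le q\Delta^2/2$ for all $q>1$.

This bound is approached as $\lambda_0\to-\infty$, when the posterior becomes Gaussian. Our improvements depend on
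$$\xi=q\sigma\Delta,\qquad \chi(\xi)=\frac{2(e^\xi-1-\xi)}{\xi^2}=\int_0^1 2(1-y)e^{\xi y}\,dy .$$
Note that $1\le\chi(\xi)\le e^\xi$. A multiplier $m>0$ sets the size of the release. The usual choice is $m=1$, and $m<1$ corresponds to thinning.

### 3.2. Poisson point synthesizers

We first remove the latent randomness altogether.

**Definition 3.2.** The posterior mean synthesizer is $\mathcal M_{\rm Mean}(D)\sim\mathrm{Poisson}(S,m\,\mathrm E_{\pi_D}\lambda)$.

Its intensity is a deterministic function of $D$, so Proposition 3.1 does not apply.

**Theorem 3.3.** For every prior (2), every $m>0$ and every $q>1$,
$$\mathrm R_q(\mathcal M_{\rm Mean})\le\frac{q\Delta^2}{2}\cdot\frac{m\,\chi(\xi)}4 .$$

For $m=1$ and small $\xi$, the Poisson step alone thus has a better worst-case guarantee than the posterior draw alone.

### 3.3. Cox point synthesizers

We now use both sources of randomness.

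**Definition 3.4.** The synthesizer $\mathcal M_{\rm LGCP}$ draws $z\sim\pi_D$ and releases only a sample of $\mathrm{Poisson}(S,m\lambda)$.

For $m=1$ this is the synthesizer of Kim and Lim (2025) with fixed covariance parameters.

**Theorem 3.5.** For every prior (2), every $m>0$ and every $q>1$,
$$\mathrm R_q(\mathcal M_{\rm LGCP})\le\frac{q\Delta^2}{2}\,\min\big\{\kappa,\ \tanh(e^{\xi}\kappa)\big\},\qquad \kappa=\frac{\chi(\xi)}4\log(1+m).$$

The minimum is always less than one. As $\xi\to0$ it tends to
$$\rho_m=\tanh\Big(\frac{\log(1+m)}4\Big)=\frac{\sqrt{1+m}-1}{\sqrt{1+m}+1}.$$
Since $\rho_1=(\sqrt2-1)^2\approx1/5.83$, five independent synthetic patterns then have a smaller worst-case loss than one latent field.

The constant has a simple interpretation. Suppose a scalar posterior is Gaussian, with precision $1$ from the prior and $\gamma$ from the data. Observing the synthetic pattern lowers its variance by
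$$\frac1{1+\gamma}-\frac1{1+(1+m)\gamma},\tag{4}$$
and this reduction measures the information that passes into the pattern. Sparse patterns reveal little about the field, and in dense patterns one point has little influence. The maximum of (4) is $\rho_m$. Theorem 3.5 shows that, for small $\xi$, neither dimension, dependence nor an unusual dataset can make matters worse.

**Corollary 3.6.** Let $\Delta>0$, and put $\mu=\Delta\sqrt{k\rho_m}$ and $\xi=\sigma\Delta+\sigma\sqrt{2\log(1/\delta)/(k\rho_m)}$. Then $k$ independent runs of $\mathcal M_{\rm LGCP}$ are jointly $(\epsilon,\delta)$-DP under the $\alpha$-neighborhood, with
$$\epsilon=e^{2\xi}\Big(\mu\sqrt{2\log(1/\delta)}+\mu^2/2\Big).$$

**Remark 3.7.** Theorems 3.3 and 3.5 also hold for any Gaussian field with continuous paths, without discretization. If the prior does not depend on $n$, they hold for the insertion or deletion of a point, with $\Delta$ replaced by $\sigma$.

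Next, we evaluate $\Delta$ for the priors used by Kim and Lim (2025). In both, the field is interpolated linearly between knots.

**Corollary 3.8.** The preceding bounds hold with the following values of $\Delta$.

1. Let a square be divided into axis-parallel isosceles right triangles with legs $h$. Let the knot covariance be $\sigma^2\exp(-(d/l)^p)$ with $0<p\le2$. If $p=2$ or $\alpha\le h$, one may take $\Delta=2\sigma(\alpha/l)^{p/2}$.
2. Let $S$ be a linear network with shortest path distance $d$ and resistance metric $d_R$. Let the knots include all nodes and have covariance $\sigma^2\exp(-d_R/l)$. One may take $\Delta=\sigma\sqrt{2\alpha/l}$.
3. For any nonnegative covariance and any $\alpha$, one may take $\Delta=\sqrt2\,\sigma$.

For $p=2$ on a square of side $B$, Kim and Lim require $\sigma/l\le\epsilon\sqrt\delta/(\sqrt{544}\,B)$. Part 1 and Proposition 3.1 already show that $\sigma/l\le\epsilon/(4\alpha\sqrt{\log(1/\delta)})$ suffices when $\epsilon\le\log(1/\delta)$. The gain in Theorem 3.5 comes on top of this.

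### 3.4. Sharpness

The next theorem shows that $\xi$ is the parameter that governs amplification.

**Theorem 3.9.** Let $S=[0,1]^2$, $0<\alpha\le1$ and $m>0$.

1. There are priors indexed by $n$, with baseline $\lambda_0=\log n$ and a random linear trend, such that
$$\frac{\mathrm R_q(\mathcal M_{\rm LGCP})}{q\Delta^2/2}\to\rho_m\qquad(n\to\infty)$$
for every sequence $q=q_n>1$ with $\xi\to0$. This includes every fixed $q$. The same statement holds for $\mathcal M_{\rm Mean}$ with limit $m/4$.
2. There is a constant $C_m$ with the following property. Whenever $\Delta\le1$ and $\xi=q\Delta^2\ge2$, some prior with $\sigma=\Delta$ satisfies
$$\frac{\mathrm R_q(\mathcal M_{\rm LGCP})}{q\Delta^2/2}\ge1-C_m\frac{\log\xi}{\xi}.$$

A linear trend can be represented on every triangulation, so the constant in part 1 cannot be improved by restricting the mesh. The prior in part 2 has a very small baseline intensity.

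Finally, the restriction to a fixed covariance cannot simply be dropped.

**Proposition 3.10.** For all $m,\alpha,\Delta,\eta>0$ there is a mixture of two priors (2) on $[0,1]^2$, each with $\sigma\le\Delta$, whose Cox synthesizer maps two $\alpha$-neighboring datasets to laws at total variation distance at least $1-\eta$.

## 4. Numerical comparison

The table evaluates the guarantees for $m=1$ and $\delta=10^{-5}$. No simulation is involved. The column "Field" is the $\epsilon$ given by the exact Gaussian privacy curve of Gopi et al. (2022), with parameter $\Delta\sqrt k$. The last two columns insert Theorems 3.3 and 3.5 into (1) at the listed order $q$, and are rounded up.

| $\sigma$ | $\Delta$ | Releases $k$ | $q$ | Field | $\mathcal M_{\rm Mean}$ | $\mathcal M_{\rm LGCP}$ |
|---|---|---|---|---|---|---|
| 0.1 | 0.1 | 1 | 70 | 0.34 | 0.21 | 0.17 |
| 0.2 | 0.25 | 1 | 24 | 0.93 | 0.62 | 0.53 |
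| 1 | 0.1 | 100 | 9 | 4.38 | 2.61 | 2.13 |
| 1 | 0.1 | 1 | 30 | 0.34 | 0.38 | 0.34 |

The certified budget of $\mathcal M_{\rm LGCP}$ is roughly halved when the field has small variance or many patterns are released. This requires no change to the synthesizer. The last row shows that our bound gives essentially no gain for a single release with unit variance.

## 5. Conclusion

In this paper, we quantified the privacy contributed by the Poisson step of an LGCP synthesizer. At the usual release size and for small $\xi$, the optimal worst-case Rényi losses of the latent field, the posterior mean synthesizer and the Cox synthesizer stand in the ratio $1:\tfrac14:(\sqrt2-1)^2$. For large $\xi$ the Cox pattern can leak almost as much as the field.

Several questions remain. We have not determined the exact worst-case factor at intermediate $\xi$. Our guarantees concern the exact posterior, so quadrature and Markov chain errors need separate accounting. Proposition 3.10 rules out a guarantee for arbitrary hyperpriors, but it does not decide whether a particular prior on $l$ is safe.

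## A. Lemmas

Fix $c\ge1$ and $b,v\in\mathbb R^N$ with $|v|=\Delta>0$. For $t\in\mathbb R$, let $\pi_t\propto e^{-U_t}$, where
$$U_t(z)=\tfrac12|z|^2+c\int_S\lambda\,ds-(b+tv)^\top z.\tag{5}$$
Then $\nabla^2U_t=I+G$ with $G(z)=c\int\lambda\,\varphi\varphi^\top ds\succeq0$. Put
$$V=v^\top z,\qquad a_t(s)=\mathrm E_t\lambda(s),\qquad u_t=\operatorname{Var}_t(V)/\Delta^2 .$$
The laws $\pi_t$ have Gaussian tails and $\lambda\le Ce^{\sigma|z|}$, which justifies differentiation under the expectations below. We use the inequality of Brascamp and Lieb (1976): for smooth, square integrable $F$,
$$\operatorname{Var}_tF\le \mathrm E_t\big[\nabla F^\top(I+G)^{-1}\nabla F\big].\tag{6}$$

**Lemma A.1.** We have $u_t\le1$, $|\partial_t\log a_t(s)|\le\sigma\Delta$, and
$$J_t:=\int_S\frac{(\partial_ta_t)^2}{a_t}\,ds\le\frac{\Delta^2}{c}\,u_t(1-u_t).$$

*Proof.* By (6), $\operatorname{Cov}(z)\preceq I$ for every value of the linear coefficient in (5). Hence $u_t\le1$. The mean $\bar z$, viewed as a function of that coefficient, has Jacobian $\operatorname{Cov}(z)$ and so is 1-Lipschitz. Therefore
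$$g(s):=\partial_t\log a_t(s)=v^\top\big(\bar z(b+tv+\varphi(s))-\bar z(b+tv)\big)$$
satisfies $|g|\le\sigma\Delta$.

Assume $J_t>0$ and let $F(z)=\int g\lambda\,ds$. Since $\partial_ta_t=\operatorname{Cov}_t(\lambda,V)$, we have $\operatorname{Cov}_t(F,V)=J_t$. For real $\eta_1,\eta_2$ and $w\in\mathbb R^N$, the Cauchy–Schwarz inequality gives
$$\Big(\eta_1v^\top w+\eta_2\int g\lambda\,\varphi^\top w\,ds\Big)^2\le\Big(\eta_1^2\Delta^2+\frac{\eta_2^2}{c}\int g^2\lambda\,ds\Big)\,w^\top(I+G)w .$$
The left side is $(w^\top\nabla(\eta_1V+\eta_2F))^2$. So (6) yields
$$\operatorname{Var}_t(\eta_1V+\eta_2F)\le\eta_1^2\Delta^2+\eta_2^2J_t/c.$$
Thus the covariance matrix $C$ of $(V/\Delta,\ F\sqrt{c/J_t})$ satisfies $0\preceq C\preceq I$, and hence $C^2\preceq C$. The upper left entry of this inequality reads $u_t^2+cJ_t/\Delta^2\le u_t$. ∎

**Lemma A.2.** Let $K=q(q-1)\Delta^2/2$. Then
$$\mathcal H:=\int_S\big(a_1^qa_0^{1-q}-qa_1+(q-1)a_0\big)ds\le\frac{K\chi(\xi)}{c}\max_{0\le t\le1}u_t(1-u_t).$$

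*Proof.* Fix $s$ and put $g=\log(a_1/a_0)$, so that $|g|\le\sigma\Delta$. Direct integration gives
$$\frac{e^{qg}-qe^g+q-1}{q(q-1)}=\int_0^ge^{(q-1)y}(e^g-e^y)\,dy,\qquad 2(e^{g/2}-1)^2=\int_0^ge^{-y/2}(e^g-e^y)\,dy.\tag{7}$$
For $g\ne0$, the ratio of these two quantities is $\mathrm Ee^{(q-1/2)g\zeta}$, where $\zeta\in[0,1]$ has density proportional to $\sinh(|g|(1-\zeta)/2)$. If $g<0$, the ratio is at most $1$. If $g>0$, it is at most $\chi(\xi)$, because the density of $\zeta$ divided by $2(1-\zeta)$ is decreasing. Consequently
$$\mathcal H\le2q(q-1)\chi(\xi)\int_S(\sqrt{a_1}-\sqrt{a_0})^2ds\le\frac{q(q-1)}2\chi(\xi)\int_0^1J_t\,dt,$$
and Lemma A.1 completes the proof. ∎

The last lemma compares variances at different values of $t$. Its proof uses a dynamical form of the covariance representation of Helffer and Sjöstrand (1994).

**Lemma A.3.** We have $|\partial_tu_t|\le\sigma\Delta\,u_t(1-u_t)$. Consequently, for all $t,t'$,
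$$u_t(1-u_t)\le e^{\sigma\Delta|t-t'|}\,u_{t'}(1-u_{t'}).$$

*Proof.* Fix $t$ and $\eta>0$. Drive the three equations
$$dX^j_r=-\nabla U_{t+j\eta}(X^j_r)\,dr+\sqrt2\,dB_r,\qquad j=-1,0,1,$$
by one two-sided Brownian motion. By strong convexity, solutions are global with bounded second moments, and two solutions of the same equation approach each other at rate $e^{-r}$. Start all three at $0$ at time $-T$ and let $T\to\infty$. The limit is a jointly stationary solution with $X^j_r\sim\pi_{t+j\eta}$.

Put $\mathbf e=v/\Delta$, $w_+=(X^1-X^0)/(\eta\Delta)$ and $w_-=(X^0-X^{-1})/(\eta\Delta)$. The noise cancels, so
$$\dot w_\pm=\mathbf e-w_\pm-G_\pm w_\pm,\qquad G_\pm=c\int\lambda_\pm\varphi\varphi^\top ds.$$
Here $\lambda_+$ and $\lambda_-$ are the averages of $\lambda$ over the segments $[X^0,X^1]$ and $[X^{-1},X^0]$. Since $G_\pm\succeq0$, we have $|w_\pm|\le1$. Corresponding points of the two segments are therefore within $\eta\Delta$ of each other. This gives $|\log(\lambda_+/\lambda_-)|\le\eta\sigma\Delta$, that is,
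$$|\lambda_+-\lambda_-|\le2\sinh(\eta\sigma\Delta/2)\sqrt{\lambda_+\lambda_-}.\tag{8}$$

Let $w_*$ be the unique bounded solution of the adjoint equation $-\dot w_*=\mathbf e-w_*-G_-w_*$. It is obtained by solving backward from $0$ at time $T$ and letting $T\to\infty$. It satisfies $|w_*|\le1$ and is jointly stationary with the other processes. Put $u_\pm=\mathrm E\,\mathbf e^\top w_\pm$. Since $\partial_t\mathrm E_tV=\Delta^2u_t$, these are the averages of $u$ over $[t,t+\eta]$ and $[t-\eta,t]$.

The processes $w_*^\top w_\pm$, $|w_+|^2$ and $|w_*|^2$ are stationary with integrable derivatives, so those derivatives have mean zero. From
$$\frac d{dr}\,w_*^\top w_\pm=\mathbf e^\top w_*-\mathbf e^\top w_\pm+w_*^\top(G_--G_\pm)w_\pm$$
we get $\mathrm E\,\mathbf e^\top w_*=u_-$ and $u_+-u_-=\mathrm E\,w_*^\top(G_--G_+)w_+$. From the squared norms and Jensen's inequality we get
$$\mathrm E\,w_+^\top G_+w_+=u_+-\mathrm E|w_+|^2\le u_+(1-u_+),\qquad \mathrm E\,w_*^\top G_-w_*\le u_-(1-u_-).$$
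Now (8) and the Cauchy–Schwarz inequality give
$$|u_+-u_-|\le2\sinh(\eta\sigma\Delta/2)\sqrt{u_+(1-u_+)\,u_-(1-u_-)}.$$
Dividing by $\eta$ and letting $\eta\to0$ proves the first claim. The second follows from Grönwall's inequality, since $|\partial_t[u_t(1-u_t)]|\le|\partial_tu_t|$. ∎

## B. Proof of Theorem 3.3

Let $D,D'$ differ in $x,x'$. In (5) take $c=1$, $b=\sum_{y\in D'}\varphi(y)$ and $v=\varphi(x)-\varphi(x')$. Then $\pi_0=\pi_{D'}$ and $\pi_1=\pi_D$. The case $v=0$ is trivial and the claimed bounds increase with $\Delta$, so we may assume $|v|=\Delta>0$.

Let $\Pi$ be the measure on finite patterns whose $j$-point part is $\Pi_j=dy_1\cdots dy_j/j!$. A Poisson process with intensity $ma_t$ has density $f_t(\mathbf y)=e^{-m\int a_t}\prod_{y\in\mathbf y}ma_t(y)$ with respect to $\Pi$. Summing the exponential series gives $\int f_1^qf_0^{1-q}d\Pi=e^{m\mathcal H}$. The divergence is therefore $m\mathcal H/(q-1)$. Lemma A.2 and $u(1-u)\le1/4$ finish the proof. ∎

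## C. Proof of Theorem 3.5

We reveal the synthetic points gradually and follow the posterior of the field. This idea underlies Hellinger processes (Jacod and Shiryaev, 2003) and stochastic localization (Eldan, 2013), although no result from either theory is needed.

*Step 1: conditioning preserves the family (5).* Take $\pi_t$ as in Appendix B. For $0\le\tau\le m$ and a finite pattern $\mathbf y$, define
$$Z_t(\tau,\mathbf y)=\mathrm E_t\Big[e^{-\tau\int\lambda}\prod_{y\in\mathbf y}\lambda(y)\Big].$$
The outputs on $D$ and $D'$ have $\Pi$-densities $m^{|\mathbf y|}Z_1(m,\mathbf y)$ and $m^{|\mathbf y|}Z_0(m,\mathbf y)$.

Reweighting $\pi_t$ by the integrand gives the family (5) with $c=1+\tau$ and with $b$ replaced by $b+\sum_{y\in\mathbf y}\varphi(y)$. From now on $U_t$, $a_t$, $u_t$ and $\mathcal H$ refer to this family, so they depend on $(\tau,\mathbf y)$. We have
$$Z_t(\tau,\mathbf y\cup\{s\})=a_t(s)Z_t(\tau,\mathbf y),\qquad \partial_\tau Z_t=-Z_t\int_S a_t\,ds.\tag{9}$$

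Let $\psi(t)=\log\int e^{-U_t}dz$ and
$$\Gamma(\tau,\mathbf y)=\psi(q)-q\psi(1)+(q-1)\psi(0).$$
Up to the factor $q-1$, this is the Rényi divergence still hidden in the field. Since $\psi''=\Delta^2u_t$, the mean value theorem for divided differences gives $\Gamma=K\bar u$, where $\bar u=u_{t^*}$ for some $t^*\in[0,q]$. Lemmas A.2 and A.3 then give, for every $(\tau,\mathbf y)$,
$$\mathcal H\le\frac{K\chi(\xi)}{1+\tau}\min\Big\{\frac14,\ e^\xi\,\bar u(1-\bar u)\Big\}.\tag{10}$$

*Step 2: a potential function.* Let $\theta:[0,m]\to[0,1]$ be smooth with $\theta(0)=\theta(m)=0$. Write $\Gamma_0=\Gamma(0,\emptyset)$. Since $e^{\Gamma-\Gamma_0}=Z_qZ_1^{-q}Z_0^{q-1}$, we have
$$W:=Z_1^qZ_0^{1-q}e^{\theta\Gamma}=e^{\theta\Gamma_0}\big(Z_1^qZ_0^{1-q}\big)^{1-\theta}Z_q^{\theta}.$$
By (9) and the weighted arithmetic–geometric mean inequality,
$$\begin{aligned}\frac{\partial_\tau W+\int_S W(\tau,\mathbf y\cup\{s\})\,ds}{W}&=\theta'\Gamma+\int_S\Big[(a_1^qa_0^{1-q})^{1-\theta}a_q^\theta-(1-\theta)\big(qa_1+(1-q)a_0\big)-\theta a_q\Big]ds\\&\le\theta'\Gamma+(1-\theta)\mathcal H.\end{aligned}\tag{11}$$

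Suppose the right side is at most a continuous function $\beta(\tau)$ for all $\mathbf y$. Put $F_k(\tau)=\sum_{j\le k}\tau^j\int W\,d\Pi_j$. For each $j$, both $W$ and $\partial_\tau W$ are bounded on $[0,m]\times S^j$, so
$$F_k'=\sum_{j\le k}\tau^j\int\partial_\tau W\,d\Pi_j+\sum_{j<k}\tau^j\iint W(\tau,\mathbf y\cup\{s\})\,ds\,d\Pi_j\le\beta F_k .$$
Also $F_k(0)=1$. Apply Grönwall's inequality, let $k\to\infty$, and use $\theta(m)=0$. This gives
$$(q-1)\,\mathrm R_q\big(\mathcal M_{\rm LGCP}(D)\|\mathcal M_{\rm LGCP}(D')\big)\le\int_0^m\beta(\tau)\,d\tau.\tag{12}$$

*Step 3: two choices of $\theta$.* With $\theta\equiv0$, (10) allows $\beta=K\chi(\xi)/(4(1+\tau))$. Its integral is $K\kappa$, which proves the first bound.

For the second, put $r(\tau)=e^\xi\chi(\xi)\log(1+\tau)$ and $T=r(m)=4e^\xi\kappa$. Choose
$$\theta=1-f(r)^2,\qquad f(r)=\frac{\cosh(r/2-T/4)}{\cosh(T/4)} .$$
By (10), the right side of (11) is at most
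$$Kr'\big[f^2\bar u(1-\bar u)-2ff'\bar u\big]=Kr'\big[2f\bar u\,(f/2-f')-(f\bar u)^2\big]\le Kr'(f/2-f')^2,$$
where $f'=df/dr$. The last expression does not depend on $\mathbf y$, and its integral is
$$K\int_0^T\frac{e^{T/2-r}}{4\cosh^2(T/4)}\,dr=K\tanh(T/4).$$
Substitution in (12) proves the second bound. ∎

### C.1. Proof of Corollary 3.6

By concavity of $\tanh$ on $[0,\infty)$ and $\chi(\xi)\le e^\xi$, we have $\tanh(e^\xi\kappa)\le e^{2\xi}\rho_m$. Apply (1) with $q=1+\sqrt{2\log(1/\delta)}/\mu$ and drop its negative terms. ∎

### C.2. Proof of Remark 3.7

A continuous Gaussian field has an expansion $\lambda_0+\sum_jz_j\varphi_j$ that converges uniformly almost surely (Itô and Nisio, 1968). Truncation does not increase $\sigma$ or $\Delta$. For fixed $c$ and $\mathbf y$, the variables $e^{-c\int\lambda}\prod_{y\in\mathbf y}\lambda(y)$ of the truncated fields converge almost surely and are bounded in $L^2$ under the prior. Their expectations therefore converge.

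Hence the output densities of $\mathcal M_{\rm LGCP}$ and the intensities of $\mathcal M_{\rm Mean}$ converge pointwise. Fatou's lemma transfers both bounds, since the integrand of $\mathcal H$ is nonnegative. For insertion or deletion, take $v=\pm\varphi(x)$. ∎

### C.3. Proof of Corollary 3.8

Interpolation does not increase the maximal variance. In part 1, the values of $\varphi$ at the ends of a leg differ in norm by at most $\sqrt2\sigma(h/l)^{p/2}$. Each partial derivative of $\varphi$ therefore has norm at most $\sqrt2\sigma(h/l)^{p/2}/h$. Integrating along a segment gives $|\varphi(x)-\varphi(x')|\le2\sigma(\alpha/h)(h/l)^{p/2}$, which implies the claim.

In part 2, regard the interpolation weights at $x$ as a law $\nu_x$ on the knots. Moving $x$ a distance $t$ along a subsegment of length $h$ transports mass $t/h$ over a distance at most $h$. So $\nu_x$ and $\nu_{x'}$ admit a coupling $(\zeta,\zeta')$ with $\mathrm E\,d(\zeta,\zeta')\le d(x,x')$. By Jensen's inequality and $d_R\le d$ (Anderes et al., 2020),
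$$|\varphi(x)-\varphi(x')|^2\le\mathrm E|\varphi(\zeta)-\varphi(\zeta')|^2\le2\sigma^2\alpha/l .$$
Part 3 follows by expanding the variance. ∎

## D. Proof of Theorem 3.9

*Part 1.* The upper limits follow from Theorems 3.3 and 3.5. For the lower limits, fix $\gamma>0$ and let
$$Y(s)=\log n+n^{-1/2}z\,\omega(s),\qquad \omega(s)=\sqrt{12\gamma}\,(s_1-\tfrac12),\qquad z\sim\mathbf N(0,1).$$
Then $\int\omega=0$, $\int\omega^2=\gamma$, $\sigma=\sqrt{3\gamma/n}$ and $\Delta=\alpha\sqrt{12\gamma/n}$. Thus $\xi\to0$ means $q=o(n)$. Let $D'$ have mean first coordinate $1/2$ and a point on the left edge. Obtain $D$ by moving that point to the right by $\alpha$.

Put $A(z)=n\int e^{z\omega/\sqrt n}ds$ and
$$\Psi(\eta,\theta)=\log\int\exp\big(\eta z-z^2/2-(1+m)A(z)+mA(z+\theta)\big)dz .$$
For the synthetic pattern $\mathbf y$, let $T=n^{-1/2}\sum_{y\in\mathbf y}\omega(y)$. Then $\log\mathrm Ee^{\theta T}=\Psi(\eta,\theta)-\Psi(\eta,0)$, with $\eta=\Delta$ under $D$ and $\eta=0$ under $D'$.

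Let $\eta,\theta$ be any sequences that are $o(\sqrt n)$. For large $n$, the negative of the exponent in $\Psi$ has second derivative
$$1+\int\omega^2e^{z\omega/\sqrt n}\big(1+m-me^{\theta\omega/\sqrt n}\big)ds\ge1 .$$
Its first derivative at $0$ is $o(\sqrt n)$, so its minimizer $z^*$ is $o(\sqrt n)$. The integrand at $z^*+x$, divided by its maximum, is at most $e^{-x^2/2}$ and tends to $e^{-(1+\gamma)x^2/2}$. Moreover $A''(z^*+x+\theta)$ tends to $\gamma$ and is at most $Ce^{C|x|}$. Take moments under the normalized integrand. Dominated convergence gives $\partial_\eta^2\Psi\to1/(1+\gamma)$ and
$$\partial_\eta\partial_\theta\Psi=m\operatorname{Cov}\big(z,A'(z+\theta)\big)\to c_1:=\frac{m\gamma}{1+\gamma},$$
$$\partial_\theta^2\Psi=m\,\mathrm EA''(z+\theta)+m^2\operatorname{Var}A'(z+\theta)\to c_2:=m\gamma+\frac{m^2\gamma^2}{1+\gamma}.$$
As the sequences were arbitrary, these limits are uniform on any ball of radius $o(\sqrt n)$ about the origin.

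Hölder's inequality gives, for any statistic $f$ with finite exponential moments of the orders shown,
$$\mathrm R_q(P\|Q)\ge\frac q{q-1}\log\mathrm E_Pe^{(q-1)f}-\log\mathrm E_Qe^{qf}.$$
Take $f=\theta T$ with $\theta=\Delta c_1/c_2$, so that $q\theta=o(\sqrt n)$. Then
$$\begin{aligned}\mathrm R_q(\mathcal M_{\rm LGCP})&\ge q\theta\int_0^1\big[(\partial_\theta\Psi)(\Delta,(q-1)\theta y)-(\partial_\theta\Psi)(0,q\theta y)\big]dy\\&=q\theta\Big(c_1\Delta-\frac{c_2\theta}2+o(\Delta)\Big)=\frac{q\Delta^2}2\Big(\frac{c_1^2}{c_2}+o(1)\Big).\end{aligned}$$
The ratio $c_1^2/c_2$ equals (4), and it equals $\rho_m$ at $\gamma=(1+m)^{-1/2}$.

For $\mathcal M_{\rm Mean}$, we have
$$\log(a_t(s)/n)=\Psi(t\Delta+\omega(s)/\sqrt n,0)-\Psi(t\Delta,0).$$
Hence, uniformly in $s$,
$$a_0=n(1+o(1)),\qquad \log\frac{a_1}{a_0}=\frac{\Delta\,\omega}{\sqrt n\,(1+\gamma)}(1+o(1)).$$
Since $q|\log(a_1/a_0)|\le\xi\to0$, the first identity in (7) gives $\mathcal H/K\to\gamma/(1+\gamma)^2$. This equals $1/4$ at $\gamma=1$.

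*Part 2.* Let $S_1$ be the right half of $S$, and let $Y=\lambda_0+\Delta z\mathbf 1_{S_1}$ with constant $\lambda_0$. Put $A=|S_1|e^{\lambda_0}$ and $L(y)=\mathrm E\exp(-ye^{\Delta z})$ for $z\sim\mathbf N(0,1)$. A Gaussian shift gives
$$\mathrm E\exp\big(j\Delta z-ye^{\Delta z}\big)=e^{j^2\Delta^2/2}L(ye^{j\Delta^2}).\tag{13}$$

Let $D'$ have no point in $S_1$, and obtain $D$ by moving one point across the boundary. Set $j=\lceil q\rceil$, $A=\Delta^{-2}e^{-j\Delta^2}$ and $y=(1+m)/\Delta^2$. Let $p_1$ and $p_0$ be the probabilities of exactly $j$ synthetic points in $S_1$, under $D$ and $D'$. By (13),
$$p_t=\frac{(m/\Delta^2)^j}{j!}\,e^{-j^2\Delta^2/2+jt\Delta^2}\,\frac{L(ye^{t\Delta^2})}{L(Ae^{t\Delta^2})},\qquad t=0,1.$$
The function $L$ is decreasing and at most $1$. Since $\Delta\le1$, Jensen's inequality gives $L(y)\ge e^{-2y}$ and $L(ye^{\Delta^2})\ge L(y)^{e^{\Delta^2}}$. Therefore
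$$\log\frac{p_1}{p_0}\ge j\Delta^2-4(1+m),\qquad \log p_0\ge-\frac{j^2\Delta^2}2-j\log\frac{j\Delta^2}m-\frac{2(1+m)}{\Delta^2}.$$
Using $qj-j^2/2\ge q(q-1)/2$, $j\le2q$ and $q\ge\xi\ge2$, we obtain
$$(q-1)\,\mathrm R_q(\mathcal M_{\rm LGCP})\ge q\log\frac{p_1}{p_0}+\log p_0\ge\frac{q(q-1)\Delta^2}2-C_m'\,q\log\xi .$$
Dividing by $q(q-1)\Delta^2/2$ proves the claim. ∎

### D.1. Proof of Proposition 3.10

Mix the field $\lambda_0+\Delta z\mathbf 1_{S_1}$ with the constant field $\lambda_0$. The variable $e^{\Delta z}$ has all negative moments, so $L$ decays faster than any power. We can therefore choose $y$ with $L((1+m)y)/L(y)<\eta/2$.

Let $D'$ have $j$ points in $S_1$, and let its neighbor $D$ have $j+1$. Choose $\lambda_0$ so that $A=ye^{-(j+1)\Delta^2}$. Let $B_0$ and $B_1$ be the Bayes factors for the nonconstant component under $D'$ and $D$. By (13), $B_1/B_0\ge e^{j\Delta^2}L(y)\to\infty$ as $j\to\infty$.

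Give the nonconstant component prior odds $(B_0B_1)^{-1/2}$. Under $D'$, the posterior selects the constant field with probability tending to one. Since $A\to0$, the region $S_1$ then receives no synthetic point with probability tending to one. Under $D$, the posterior selects the other component with probability tending to one. By (13), the probability that $S_1$ is empty then tends to $L((1+m)y)/L(y)<\eta/2$. Taking $j$ large completes the proof. ∎
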